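\documentclass[11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}

\begin{document}

\title{Memoryless Modifying Adversaries of Unknown Strength:\\ The Layered Capacity Region of Identical Binary or Gaussian Routes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study communication over disjoint noisy routes, some of which are held by memoryless adversaries that modify the data subject to a distortion limit. The capacity results for this model assume that the number of adversaries and their distortion limit are known. We ask what one code can guarantee when they are not. Given an increasing sequence of threat levels, the transmitter sends one message per level, and each message must survive every attack of its level. We derive inner and outer bounds on the achievable rates and show that they coincide for binary replacement, binary erasing and Gaussian replacement attacks in two cases. The first is identical routes, with any number of routes and levels. The second is unequal routes, with any number of levels, provided that the number of adversaries takes at most two values other than zero and the number of routes. For identical routes of these three kinds, ordinary superposition coding is optimal if only the number of adversaries is uncertain. It can be strictly suboptimal if the distortion limit is uncertain: when a known number of the routes, but not all, are attacked, a code operating at the full capacity for one limit can protect part of its data against a larger limit at no cost in rate. We determine this part exactly.
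\end{abstract}

\section{Introduction}
A code that resists data modification is designed for a certain adversary, whose strength the designer can only guess. A pessimistic guess wastes rate in every block. An optimistic guess may lose the whole message. Suppose that a Transmitter (Tx) reaches a Receiver (Rx) over $n_r$ disjoint routes. Can one code deliver a lot of data under a mild attack and still deliver the most important data under a severe one? What does this protection cost?

Mirmohseni and Papadimitratos \cite{MP14} introduced a model in which strength has two parameters: the number of attacked routes, as in \cite{DDWY93}, and the distortion that an adversary may cause on its route, ahead of the benign channel noise. For memoryless adversaries they studied the capacity with both parameters known. Following Cover \cite{Cov72}, uncertainty about the parameters can be viewed as a broadcast problem with nested messages, with one virtual receiver for each attack. However, there are exponentially many placements of the adversaries, and the corresponding receivers are not ordered by degradedness.

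Two extreme cases are understood. With one route and degraded attacks, we have a degraded broadcast channel \cite[Chapter~5]{EK11}. With noiseless routes that are either intact or destroyed, we have priority encoding transmission \cite{ABELS96}, or symmetrical multilevel diversity coding \cite{RYH97,YZ99,JML14}, where it is optimal to encode the messages separately. For non-degraded noisy channels, the closest capacity results concern two receivers \cite{KM77,ElG80}, two messages of which one is intended for a single receiver \cite{DT06,NE09}, or groups of receivers separated by an intermediate channel in the degradedness order \cite{WLSSV09}. Nair and El Gamal \cite{NE09} showed that the direct extension of superposition coding can fail already for three receivers. Layered schemes that increase the expected rate over parallel two-state fading channels are given in \cite{WY06,CSS20}; see \cite{TSS21} for a survey. These results do not answer the following question: \emph{which rates can be guaranteed simultaneously against adversaries that grow both in number and in distortion?}

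In this paper, we answer this question for identical routes under each of the three memoryless attacks of \cite{MP14}: binary replacement, binary erasing and Gaussian replacement. We also answer it for unequal routes of these kinds when the number of adversaries takes at most two values other than $0$ and $n_r$. This includes every problem with two threat levels, every problem with a known number of adversaries, and every problem with at most three routes. The remaining problems with unequal routes are left open.

A small example shows what is new in the region. Take two noiseless binary routes, one of which is attacked. The adversary erases half of the bits, or possibly all of them. Let each route carry a common part and a private part of about $n/2$ bits each, scrambled together into $n$ bits. The clean route reveals the common part and its own private part. Once the common part is known, the other route carries a code of rate $1/2$, which withstands the milder attack. Hence, rate $1/2$ always gets through, and an additional rate $1$ gets through under the milder attack. The total, $3/2$, is the capacity for the milder attack alone. Time sharing would give an additional rate of only $3/4$.

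For achievability, we hash each message onto every route and use a superposition code on each route. An outer layer may have more cloud centers than even a clean route can resolve directly. This combines decoding through satellite codewords, as in \cite{NE09}, with the use of decoded data as side information, as in \cite{Tun06}. The main work is in the converse. We treat the attacked outputs of all the other routes as side information for a given route, and then separate the routes by an inequality for submodular functions. This inequality builds on the subset entropy method of \cite{YZ99,JML14}; unlike there, the weight of a route must be allowed to change from level to level. For identical routes of the three kinds, we find that (i) uncertainty about the number of adversaries alone is handled optimally by ordinary superposition coding, (ii) uncertainty about the distortion in general is not, and (iii) for a known number of adversaries, the rate that can be protected for free has a simple closed form.

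\section{Channel Model}\label{sec:model}
\textbf{Notation}: We write $[m]=\{1,\ldots,m\}$, $[x]^+=\max\{x,0\}$ and $a\ast b=a(1-b)+b(1-a)$. For a number $q$, $H(q)$ is the binary entropy. Logarithms are binary. The indices $i$, $j$ and $\ell$ refer to time, route and threat level, and $j$ is dropped when a single route is discussed. Bold letters denote blocks of length $n$. Maxima and minima of vectors are taken coordinatewise.

\textbf{Channel model}: We use the multi-route Point-to-Point channel with Modifying Adversaries (PP-MA) of \cite{MP14}. Route $j\in[n_r]$ has finite alphabets $\Xc_j\subseteq\Xc_{a,j}$ and $\Yc_j$, a memoryless noise channel from $\Xc_{a,j}$ to $\Yc_j$, and a distortion measure $d_j:\Xc_j\times\Xc_{a,j}\to[0,\infty]$ with $d_j(x,x)=0$. Gaussian routes are added in Section~\ref{sec:examples}.

An \emph{attack} is a set $S\subseteq[n_r]$ together with a kernel $V_j(x_a|x)$ for each $j\in S$, both fixed during the block. On a route in $S$, each input symbol passes independently through $V_j$ and then through the noise channel. The other routes are \emph{clean}: there $X_a=X$. Given the inputs, different routes act independently. The attack may depend on the code, and neither Tx nor Rx is told anything about it.

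\textbf{Threat levels}: There are $L$ levels. Level $\ell$ allows $k_\ell$ adversaries, with finite distortion limits $D_{\ell,j}$, where
\[
0\le k_1\le\cdots\le k_L\le n_r,\qquad 0\le D_{1,j}\le\cdots\le D_{L,j}.
\]
We put $s_\ell=n_r-k_\ell$. Routes are \emph{identical} if they have the same alphabets, noise, distortion measure and limits.

\begin{defi}
A $(2^{nR_1},\ldots,2^{nR_L},n)$ code has independent uniform messages $M_\ell\in[\lceil 2^{nR_\ell}\rceil]$, an encoder that maps them to $\bX=(\bX_1,\ldots,\bX_{n_r})$, and a decoder that maps the outputs of all routes to $(\hat M_1,\ldots,\hat M_L)$. An attack on this code \emph{has level $\ell$} if $|S|\le k_\ell$ and
\[
E\Big[\frac1n\sum_{i=1}^n d_j(X_{j,i},X_{a,j,i})\Big]\le D_{\ell,j}\quad\text{for all } j\in S,
\]
where the expectation includes the messages.
\end{defi}

\begin{defi}
A tuple $(R_1,\ldots,R_L)$ is achievable if there is a sequence of codes such that, for each $\ell$, the supremum of $\Pr(\hat M_\ell\ne M_\ell)$ over the attacks of level $\ell$ tends to zero. The \emph{layered capacity region} $\Cc$ is the closure of the set of achievable tuples.
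\end{defi}

An attack of level $\ell$ also has every higher level, so under it Rx recovers $M_\ell,\ldots,M_L$. The case $L=1$ is the memoryless problem of \cite{MP14} without state information.

\section{Main Results}\label{sec:main}
We describe what one route contributes by a \emph{profile} $(t_\ell,r_\ell)_{\ell\in[L]}$. The route supplies rate $r_\ell$ to message $M_\ell$ when it is clean, and rate $t_\ell$ when it is attacked at level $\ell$. Given one profile for each route, the worst placement leaves
\begin{equation}\label{eq:rho}
\rho_\ell=\min_{|S|=k_\ell}\Big[\sum_{j\notin S}r_{\ell,j}+\sum_{j\in S}t_{\ell,j}\Big].
\end{equation}
For sets of profiles $\Pc=(\Pc_1,\ldots,\Pc_{n_r})$, let $\Rc(\Pc)$ consist of the nonnegative tuples such that, for some choice of one profile from each $\Pc_j$,
\begin{equation}\label{eq:region}
\sum_{m\ge\ell}R_m\le\sum_{m\ge\ell}\rho_m\qquad\text{for all }\ell\in[L].
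\end{equation}
The sums reflect the fact that data can always be sent with more protection than it needs.

\subsection{Inner bound}
For one route, let $Y$ be the clean output and $Y_V$ the output under a kernel $V$. Let $\Pc_j$ be the closure of the set of profiles of route $j$ that satisfy, for some finite-valued Markov chain $U_L\to\cdots\to U_1\to U_0=X$ and all $\ell$,
\begin{align}
0\le t_\ell&\le r_\ell,\label{eq:p1}\\
r_1+\cdots+r_\ell&\le I(X;Y|U_\ell),\label{eq:p2}\\
t_\ell&\le\inf_{V:\,E[d(X,X_a)]\le D_\ell}I(U_{\ell-1};Y_V|U_\ell).\label{eq:p3}
\end{align}

\begin{theorem}\label{thm:inner}
For every finite-alphabet multi-route PP-MA with memoryless adversaries, $\Rc(\Pc)\subseteq\Cc$.
\end{theorem}
\begin{IEEEproof}[Proof outline]
Layer $\ell$ of route $j$ carries a hash of $M_\ell$ of rate $r_{\ell,j}$. By \eqref{eq:p2}, Rx obtains all the hashes on the clean routes. It then decodes $M_L,M_{L-1},\ldots$ in turn. At stage $\ell$, it knows the outer layers on every route, and by \eqref{eq:p3} an attacked route confines its hash to a list of rate $r_{\ell,j}-t_{\ell,j}$. The full proof is in the Appendix.
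\end{IEEEproof}

\begin{remark}
In ordinary superposition coding, $r_\ell=I(U_{\ell-1};Y|U_\ell)$, and \eqref{eq:p2} is tight for every $\ell$. Condition \eqref{eq:p2} also lets an inner layer give up clean-route rate in favor of an outer layer.
\end{remark}

\subsection{Outer bound}
A \emph{degraded sequence of attacks} on a route is a sequence of kernels $V_1,\ldots,V_L$ with two properties. First, $V_\ell$ has expected distortion at most $D_\ell$ for every input distribution. Second, the outputs $Z_\ell=Y_{V_\ell}$ are successively degraded, i.e., the channels can be realized as a cascade
\begin{equation}\label{eq:cascade}
X\to Y\to Z_1\to\cdots\to Z_L.
\end{equation}
Fix such a sequence on each route. Define $\Pc_j^*$ as $\Pc_j$, with \eqref{eq:p3} replaced by
\begin{equation}\label{eq:p4}
t_\ell\le I(U_{\ell-1};Z_\ell|U_\ell).
\end{equation}

\begin{theorem}\label{thm:outer}
We have $\Cc\subseteq\Rc(\Pc^*)$ in each of the following cases:
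\begin{enumerate}
\item[(a)] the routes are identical, and the same degraded sequence is used on all of them;
\item[(b)] the set $\{k_1,\ldots,k_L\}\setminus\{0,n_r\}$ has at most two elements.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}[Proof outline]
From a given code we extract a profile for each route $j$. Its level-$\ell$ auxiliary variable contains $M_{\ell+1},\ldots,M_L$ and the outputs $Z_{\ell+1}$ of all the other routes. We then add up Fano's inequalities for all levels and placements, with weights chosen so that the sum is bounded by single-route terms (Lemma~\ref{lem:weights}). Conditions (a) and (b) are needed only to obtain these weights. The full proof is in the Appendix.
\end{IEEEproof}

\begin{remark}
The foreseer adversaries of \cite{MP14}, which see the whole codeword on their route, can imitate memoryless ones. Hence, Theorem~\ref{thm:outer} applies to them too. We make no achievability claim for foreseers.
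\end{remark}

\section{Examples}\label{sec:examples}
We now show that the bounds meet for the three attacks of \cite{MP14}. Each kind of route is described by a function $g(p,D)$, with $0\le p\le\bar p$.

\textbf{Binary replacement attacks:} All alphabets are binary, $d$ is the Hamming distortion, $D_\ell\le\frac12$, and the noise is a Binary Symmetric Channel (BSC) with parameter $N\le\frac12$. Here
\[
g(p,D)=H(p\ast N\ast D)-H(N\ast D),\qquad \bar p=\tfrac12.
\]

\textbf{Binary erasing attacks:} The input is binary, an erasure costs $1$, a replacement costs $\infty$, and $D_\ell\le1$. The noise erases each surviving symbol with probability $N$. Here
\[
g(p,D)=p(1-N)(1-D),\qquad\bar p=1.
\]

\textbf{Gaussian replacement attacks:} The alphabets are real, each codeword has power at most $P$ on the route, $d$ is the squared error, and $D_\ell<P$. The noise is additive $\Nc(0,N)$, with $N>0$. Here $g(p,D)=\frac12\log(1+p/\nu(D))$ and $\bar p=P$, where
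\begin{equation}\label{eq:nu}
\nu(D)=\max_{\kappa:\,(1-\kappa)^2P\le D}\frac{N+D-(1-\kappa)^2P}{\kappa^2}
=\begin{cases}\dfrac{P(N+D)}{P-N-D},& N+D\le\sqrt{PD},\\[3mm]
\dfrac{N}{(1-\sqrt{D/P})^2},&\text{otherwise.}\end{cases}
\end{equation}
The second equality follows by maximizing a quadratic in $1/\kappa$. Identical Gaussian routes also have the same $P$.

For a route $j$ of any of these kinds, let $\Gc_j$ be the set of profiles that satisfy, for some $0=p_0\le p_1\le\cdots\le p_L=\bar p$ and all $\ell$,
\begin{equation}\label{eq:G}
0\le t_\ell\le r_\ell,\qquad \sum_{m\le\ell}r_m\le g(p_\ell,0),\qquad t_\ell\le g(p_\ell,D_\ell)-g(p_{\ell-1},D_\ell).
\end{equation}

\begin{corollary}\label{cor:cap}
Let each route be of one of the three kinds above. Suppose that the routes are identical, or that condition (b) of Theorem~\ref{thm:outer} holds. Then the layered capacity region with memoryless adversaries is
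\[
\Cc=\Rc(\Gc).
\]
For identical routes, one common profile suffices, so that $\rho_\ell=(n_r-k_\ell)r_\ell+k_\ell t_\ell$.
\end{corollary}
The proof is in the Appendix.

\begin{remark}
For $L=n_r=k_1=1$, the Gaussian capacity is $\frac12\log(1+P/\nu(D))$. This differs from the expression $\frac12\log\frac{P-D+N}{D+N}$ in \cite[Corollary~7]{MP14}. As $N\to0$, the former tends to the rate-distortion function $\frac12\log(P/D)$, and the latter does not.
\end{remark}

Call a profile \emph{ordinary} if the last two inequalities in \eqref{eq:G} are equalities for every $\ell$. These are the profiles of ordinary superposition coding; they satisfy $t_\ell\le r_\ell$ by degradedness. First, suppose that only the number of adversaries is uncertain.

\begin{corollary}\label{cor:number}
For identical routes of one of the three kinds, with $D_1=\cdots=D_L=D$, the region $\Cc$ is the convex hull of the regions \eqref{eq:region} of the ordinary profiles. In particular, for erasing attacks with $k_LD<n_r$, it is given by
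\[
\sum_{\ell=1}^L\frac{R_\ell}{n_r-k_\ell D}\le1-N.
\]
\end{corollary}
\begin{IEEEproof}
Convex regions given by upper bounds on the sums in \eqref{eq:region} are determined by the maxima of $\sum_\ell\lambda_\ell\rho_\ell$ with $0\le\lambda_1\le\cdots\le\lambda_L$. Fix such $\lambda$. Let $w_\ell=\max_{m\ge\ell}\lambda_ms_m/n_r$, and let $m(\ell)$ be the first index $m\ge\ell$ that attains this maximum. The levels with $m(\ell)=m$, if there are any, form an interval ending at $m$. For a profile satisfying \eqref{eq:G},
\[
\frac1{n_r}\sum_\ell\lambda_\ell\rho_\ell
=\sum_\ell\Big[\lambda_\ell t_\ell+\frac{\lambda_\ell s_\ell}{n_r}(r_\ell-t_\ell)\Big]
\le\sum_\ell\big[(\lambda_{m(\ell)}-w_\ell)t_\ell+w_\ell r_\ell\big].
\]
We have $\lambda_{m(\ell)}\ge w_\ell$, and $w_\ell$ is nonincreasing. By summation by parts, the right side is therefore largest, for given $p_1,\ldots,p_L$, at the ordinary profile. Now merge each interval of levels into its last level, by adding up the $t_\ell$ and the $r_\ell$. Since all the $D_\ell$ are equal, the result is again an ordinary profile. Its value of $\frac1{n_r}\sum_\ell\lambda_\ell\rho_\ell$ equals that largest right side.

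For erasing attacks, ordinary profiles give $\rho_\ell=(p_\ell-p_{\ell-1})(1-N)(n_r-k_\ell D)$. The formula follows because $n_r-k_\ell D$ is nonincreasing in $\ell$.
\end{IEEEproof}

For $N=0$ and $D=1$, this formula is the known bound of \cite{ABELS96,RYH97}. Next, suppose that only the distortion is uncertain.

\begin{corollary}\label{cor:free}
Consider identical routes of one of the three kinds, with $L=2$, $k_1=k_2=k$ and $0<k<n_r$. Put $C_0=g(\bar p,0)$ and $C_\ell=g(\bar p,D_\ell)$, and assume $C_2<C_1$. The largest sum rate is $C=(n_r-k)C_0+kC_1$, the capacity for level $1$ alone. Moreover,
\[
(C-R_2,R_2)\in\Cc\quad\Longleftrightarrow\quad 0\le R_2\le(n_r-k)(C_0-C_1).
\]
Ordinary profiles, even with time sharing, reach sum rate $C$ only with $R_2=0$.
\end{corollary}
\begin{IEEEproof}
By \eqref{eq:G}, $r_1+r_2\le C_0$ and $t_1+t_2\le g(p_1,D_1)+C_2-g(p_1,D_2)$. For the three kinds, $C_\ell-g(p_1,D_\ell)$ equals, respectively,
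\[
1-H(p_1\ast N\ast D_\ell),\qquad(1-p_1)C_\ell,\qquad\frac12\log\frac{P+\nu(D_\ell)}{p_1+\nu(D_\ell)}.
\]
If $p_1<\bar p$, each of these is strictly smaller for $\ell=2$ than for $\ell=1$, so $t_1+t_2<C_1$. Thus $\rho_1+\rho_2\le C$, and equality forces $p_1=\bar p$, $t_2=0$ and $t_1=C_1$. Then $r_1\ge C_1$, so $\rho_2\le(n_r-k)(C_0-C_1)$. The choice $r_1=C_1$, $r_2=C_0-C_1$ attains both bounds. An ordinary profile with $p_1=\bar p$ has $\rho_2=0$.
\end{IEEEproof}

\begin{table}[t]
\renewcommand{\arraystretch}{1.5}
\caption{Rate protected at no cost, per clean route, under the assumptions of Corollary~\ref{cor:free}.}
\label{tbl}\centering
\begin{tabular}{|c|c|}
\hline
Attack & $C_0-C_1$\\ \hline
Binary replacement & $H(N\ast D_1)-H(N)$\\ \hline
Binary erasing & $(1-N)D_1$\\ \hline
Gaussian replacement & $\frac12\log(1+P/N)-\frac12\log(1+P/\nu(D_1))$\\ \hline
\end{tabular}
\end{table}

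\textbf{Comparison:} Table~\ref{tbl} lists the rates of Corollary~\ref{cor:free}. They do not depend on $D_2$: at full sum rate, as much data can be protected against a much stronger adversary as against a slightly stronger one. For example, take ten noiseless binary routes and three replacing adversaries with $H(D_1)=\frac12$, i.e., $D_1\approx0.11$. The capacity is $8.5$ bits per channel use. At this total rate, $3.5$ bits can be made to survive even if the three routes are turned into pure noise. With ordinary superposition coding, nothing survives.

\appendix

\begin{IEEEproof}[Proof of Theorem~\ref{thm:inner}]
Fix on each route a Markov chain and a profile that satisfy \eqref{eq:p1}--\eqref{eq:p3}. It suffices to achieve $R_\ell=[\rho_\ell-\epsilon]^+$ for every $\epsilon>0$. The rest of \eqref{eq:region} then follows by carrying parts of $M_\ell$ inside messages of higher level.

After multiplying the profiles by a factor slightly below $1$, we may assume that \eqref{eq:p2} and \eqref{eq:p3} are strict whenever their left sides are positive. The infimum in \eqref{eq:p3} is a convex function of the distortion limit, hence continuous at positive limits. So there is a $\theta>0$ such that this strictness persists when the infimum is taken over
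\[
\Vc_{\ell,j}=\{V:\ E[d_j(X,X_a)]\le D_{\ell,j}/(1-\theta)\},
\]
where $X$ has the chosen distribution $p_{X_j}$. Let $\Ac_\ell$ be the family of attacks with $|S|\le k_\ell$ and $V_j\in\Vc_{\ell,j}$. It does not depend on the code, and it grows with $\ell$.

\textit{Codebook:} On each route, independently, generate a tree. The root $\mathbf u_L$ is i.i.d.\ according to $p(u_L)$. For $\ell=L,\ldots,1$, each word $\mathbf u_\ell$ has $\lceil2^{nr_{\ell,j}}\rceil$ children, drawn independently through the memoryless channel $p(u_{\ell-1}|u_\ell)$. The leaves are input words. For each $\ell$ and $j$, draw an independent, uniformly random function $b_{\ell,j}$ from the values of $M_\ell$ to the labels $[\lceil2^{nr_{\ell,j}}\rceil]$. On route $j$, Tx sends the leaf reached by the labels $b_{L,j}(M_L),\ldots,b_{1,j}(M_1)$.

\textit{Decoding:} On each route, Rx first looks for a unique root-to-leaf path that is jointly typical with the output under the clean channel law. Let $\hat b_{\ell,j}$ be its labels, chosen arbitrarily if there is no unique path. Then Rx performs stages $\ell=L,\ldots,1$. At stage $\ell$, the earlier decisions specify a word $\mathbf u_\ell$ on each route. Let $\Lc_{\ell,j}$ be the list of labels of those children of $\mathbf u_\ell$ whose empirical conditional mutual information with the output of route $j$, given $\mathbf u_\ell$, is at least $t_{\ell,j}$. A value $m$ \emph{passes} if, for some $S'$ with $|S'|=k_\ell$,
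\[
b_{\ell,j}(m)=\hat b_{\ell,j}\ \text{ for } j\notin S',\qquad b_{\ell,j}(m)\in\Lc_{\ell,j}\ \text{ for } j\in S'.
\]
If exactly one value passes, it is $\hat M_\ell$. Otherwise $\hat M_\ell=1$.

\textit{Error for a fixed attack:} Since the families $\Ac_\ell$ are nested, it suffices to analyze stage $\ell$ under an attack in $\Ac_\ell$, with the true $M_{\ell+1},\ldots,M_L$ supplied to Rx. We use the standard estimates of the method of types \cite[Chapter~2]{CK11}.

On a clean route, a wrong path that first leaves the true path at layer $m$ is typical with probability at most $2^{-n(I(X;Y|U_m)-\delta)}$, where $\delta$ is as small as we wish. There are $O(2^{n(r_1+\cdots+r_m)})$ such paths, and none if $r_m=0$. By \eqref{eq:p2}, all the labels of all the clean routes are correct, except with exponentially small probability. By the choice of $\theta$ and the uniform continuity of mutual information, the true label belongs to $\Lc_{\ell,j}$ for every $j$, again except with exponentially small probability. This includes the clean routes, because the identity kernel is in $\Vc_{\ell,j}$. Thus the true message passes with any $S'\supseteq S$.

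A wrong child is conditionally independent of the output given its parent. It therefore enters $\Lc_{\ell,j}$ with probability at most $2^{-nt_{\ell,j}+O(\log n)}$. Since $t_{\ell,j}\le r_{\ell,j}$,
\[
E|\Lc_{\ell,j}|\le2^{n(r_{\ell,j}-t_{\ell,j})+O(\log n)}.
\]
Given the messages, the lists of different routes are independent. The labels of a wrong value $m$ are uniform, and independent of each other, of the lists and of the $\hat b_{\ell,j}$. By \eqref{eq:rho}, such a value passes with probability at most $2^{-n\rho_\ell+O(\log n)}$. There are at most $2^{n(\rho_\ell-\epsilon)}$ wrong values. Hence, the error probability for $M_\ell$, averaged over the codes, is exponentially small, uniformly over $\Ac_\ell$.

\textit{One code for all attacks:} Under an attack $a$, the probability of an output array given an input array is a function $q_a(\pi)$ of their joint type $\pi$. For each $\pi$, choose $a_\pi\in\Ac_\ell$ with $q_{a_\pi}(\pi)\ge\frac12\sup_{a\in\Ac_\ell}q_a(\pi)$. For every code, the error probability for $M_\ell$ then satisfies
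\[
\sup_{a\in\Ac_\ell}P_e(a)\le2\sum_\pi P_e(a_\pi).
\]
There are polynomially many types, so the mean of the left side tends to zero. In addition, the symbol frequencies on route $j$, averaged over the messages, converge to $p_{X_j}$ in mean. Hence, there are codes for which all $L$ suprema vanish and these frequencies are at least $(1-\theta)p_{X_j}$ on every route. For such a code, every attack of level $\ell$ belongs to $\Ac_\ell$.
\end{IEEEproof}

\medskip
The converse needs a lemma on set functions. A \emph{polymatroid} is a nondecreasing submodular function $h$ on the subsets of $[n_r]$ with $h(\emptyset)=0$. A \emph{weighting} $c$ assigns a mass $c(A)\ge0$ to each subset, and we write $c[h]=\sum_Ac(A)h(A)$. For $\lambda>0$ and a vector $w\ge0$, we call $c$ a $(\lambda,w)$-weighting if
\[
\sum_Ac(A)=\lambda,\qquad\sum_{A\ni j}c(A)=\min\{w_j,\lambda\}\quad\text{for all }j.
\]
Let $\Delta_\ell=\{\xi\in[0,1]^{n_r}:\sum_j\xi_j=s_\ell\}$.

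\begin{lemma}\label{lem:weights}
Let $0<\lambda_1\le\cdots\le\lambda_L$ and $\xi_\ell\in\Delta_\ell$ be rational. Suppose that $\xi_{\ell,j}=s_\ell/n_r$ for all $\ell,j$, or that condition (b) holds. Then there are vectors $w_1\ge\cdots\ge w_L\ge w_{L+1}=0$ and weightings $c_1,\ldots,c_L$, with $c_{L+1}=0$, such that for all $\ell\in[L]$:
\begin{enumerate}
\item[(i)] $w_\ell\le\max_{m\ge\ell}\lambda_m\xi_m$;
\item[(ii)] $c_\ell$ is a $(\lambda_\ell,w_\ell)$-weighting supported on sets of size at least $s_\ell$;
\item[(iii)] $c_\ell[h]\le c_{\ell+1}[h]+\sum_j(w_{\ell,j}-w_{\ell+1,j})h(\{j\})$ for every polymatroid $h$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
\textit{Uniform $\xi$:} Give every coordinate of $w_\ell$ the value $\omega_\ell=\max_{m\ge\ell}\lambda_ms_m/n_r$, and put $u_\ell=n_r\min\{\omega_\ell/\lambda_\ell,1\}\ge s_\ell$. Draw a size from $\{\lfloor u_\ell\rfloor,\lceil u_\ell\rceil\}$ with mean $u_\ell$, and then a uniform set of that size. Let $c_\ell$ be $\lambda_\ell$ times the law of this set. Then (i) and (ii) hold.

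Let $\eta(u)$ be the average of $h$ over the sets of size $u$, interpolated linearly and constant beyond $n_r$. By submodularity and monotonicity, $\eta$ is concave, with $\eta(0)=0$ and slopes at most $\eta(1)$. For $\ell<L$,
\[
c_\ell[h]=\lambda_\ell\,\eta\Big(\frac{n_r\omega_\ell}{\lambda_\ell}\Big)
\le\lambda_{\ell+1}\,\eta\Big(\frac{n_r\omega_\ell}{\lambda_{\ell+1}}\Big)
\le c_{\ell+1}[h]+n_r(\omega_\ell-\omega_{\ell+1})\eta(1),
\]
which is (iii). For $\ell=L$, use $\eta(u)\le u\eta(1)$.

\textit{Condition (b):} We use Shearer's inequality: if the sets containing $j$ have total mass at least $\lambda$ for each $j\in B$, then
\begin{equation}\label{eq:shearer}
c[h]\ge\lambda h(B).
\end{equation}
It follows by summing $h(A)\ge\sum_{j\in A\cap B}\big(h(B\cap[j])-h(B\cap[j-1])\big)$ against $c$. Call a weighting \emph{balanced} if the sizes of the sets in its support differ by at most one. If its mean size is at least an integer $s$, then all these sizes are at least $s$. We need three operations. The first is a form of the argument of \cite{YZ99,JML14}.

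\textit{1) Raising the mass.} Given a balanced $(\lambda,w)$-weighting $c$ and $\lambda'>\lambda$, there is a balanced $(\lambda',w)$-weighting $c'$ with $c[h]\le c'[h]$ for all polymatroids $h$.

Proceeding in steps, we may assume that no $w_j$ lies strictly between $\lambda$ and $\lambda'$. Every set in the support contains $J=\{j:w_j\ge\lambda'\}$. Remove $J$ from all these sets, and consider the polymatroid $h(\cdot\cup J)-h(J)$. Take a largest set in the support, of size $u$. If $u\ge2$, replace mass $\delta$ on it by mass $\delta/(u-1)$ on each of its $u$ subsets of size $u-1$. If $u\le1$, add mass on the empty set. Both moves raise the total mass, and they preserve balance and the mass covering each element. By \eqref{eq:shearer}, they do not lower the weighted sum of the polymatroid. Use up one set at a time until the total mass is $\lambda'$, and then put $J$ back into every set. The term $\lambda h(J)$ becomes $\lambda'h(J)$, which proves the claim.

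\textit{2) Lowering the mass.} Given a rational $(\lambda',w)$-weighting $c'$ on sets of size at least $s$, and a rational $0<\lambda\le\lambda'$, there is a rational $(\lambda,w)$-weighting $c$ on sets of size at least $s$ with $c[h]\le c'[h]$ for all polymatroids $h$.

Clear denominators, so that $c'$ is a list of $\lambda'$ sets and $\lambda$ is an integer. Take one set $B$ out of the list. For each remaining set $A$ in turn, replace $(A,B)$ by $(A\cup B,A\cap B)$. Finally, discard $B$, which is now the intersection of all the original sets. The sum of $h$ has not increased, and the remaining sets have only grown. The number of sets containing $j$ is unchanged, unless $j$ was in all of them, in which case it still is. Do this $\lambda'-\lambda$ times.

\textit{3) Nested rounding.} Given rational vectors $0\le y''\le y'\le1$, there are random sets $A''\subseteq A'$, with rational and balanced laws, such that $\Pr(j\in A')=y'_j$ and $\Pr(j\in A'')=y''_j$.

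Consider the polytope of vectors $(e,f)\ge0$ with $e_j+f_j\le1$ for all $j$, with $\sum_jf_j$ between the floor and ceiling of $\sum_jy''_j$, and with $\sum_j(e_j+f_j)$ between the floor and ceiling of $\sum_jy'_j$. The supports of these constraints form two laminar families: a partition and a chain. The incidence matrix of a union of two laminar families is totally unimodular \cite[Chapter~41]{Sch03}, so the polytope has integer vertices. Write $(y'-y'',y'')$ as a rational convex combination of vertices, and take $A''=\{j:f_j=1\}$ and $A'=\{j:e_j+f_j=1\}$.

We now combine these operations. First consider the levels with $0<k_\ell<n_r$, if there are any. Among them, let $\ell'$ be the last level with the smallest $k_\ell$, and let $\ell''\ge\ell'$ be the last level overall. Put
\[
w''=\lambda_{\ell''}\xi_{\ell''},\qquad w'=\max\{\lambda_{\ell'}\xi_{\ell'},w''\}.
\]
For these levels, set $w_\ell=w'$ if $\ell\le\ell'$, and $w_\ell=w''$ otherwise. Apply operation 3 to $y'=\min\{w'/\lambda_{\ell'},1\}$ and $y''=\min\{w''/\lambda_{\ell'},1\}$. Let $c_{\ell'}$ and $\tilde c$ be $\lambda_{\ell'}$ times the laws of $A'$ and $A''$. Since $y'\ge\xi_{\ell'}$, we have $|A'|\ge s_{\ell'}$. By subadditivity,
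\begin{equation}\label{eq:thin}
c_{\ell'}[h]\le\tilde c[h]+\sum_j(w'_j-w''_j)h(\{j\}).
\end{equation}
Obtain the weightings of the earlier levels in this range successively from $c_{\ell'}$, by operation 2. Obtain $c_{\ell'+1},\ldots,c_{\ell''}$ successively from $\tilde c$, by operation 1 (doing nothing if the mass is unchanged). The latter weightings are balanced and have mean size at least $\sum_j\xi_{\ell'',j}=s_{\ell''}$. By (b), $s_\ell=s_{\ell''}$ at these levels, so (ii) holds. The operations and \eqref{eq:thin} give (iii) for $\ell<\ell''$ in this range.

At the levels with $k_\ell=n_r$, take $w_\ell=0$ and put mass $\lambda_\ell$ on the empty set. Then (iii) is trivial at these levels, and at level $\ell''$ it is subadditivity.

Finally, suppose that $k_\ell=0$ exactly for $\ell\le z$, where $z\ge1$. Put $w'=0$ if it has not been defined. For $\ell\le z$, take $w_\ell=\max\{w',\lambda_z\}$ and put mass $\lambda_\ell$ on $[n_r]$. Then (iii) is clear for $\ell<z$. For $\ell=z$, add mass $[\lambda_z-w'_j]^+$ on each singleton $\{j\}$ to $c_{z+1}$. Every element is now covered by mass at least $\lambda_z$, so (iii) follows from \eqref{eq:shearer}. Property (i) and the monotonicity of $w_\ell$ hold by construction, since $\xi_z=(1,\ldots,1)$.
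\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:outer}]

\textit{Reduction to weighted sums:} Each $\Pc_j^*$ is compact. It is also convex, since a time-sharing variable can be included in $U_1,\ldots,U_L$. The $\rho_\ell$ are concave in the profiles. Applying the separating hyperplane theorem to the sums in \eqref{eq:region}, it suffices to show that an achievable tuple satisfies $\sum_\ell\lambda_\ell R_\ell\le\max\sum_\ell\lambda_\ell\rho_\ell$ whenever $0\le\lambda_1\le\cdots\le\lambda_L$. We have
\[
\rho_\ell=\min_{\xi_\ell\in\Delta_\ell}\sum_j\big[t_{\ell,j}+\xi_{\ell,j}(r_{\ell,j}-t_{\ell,j})\big].
\]
By the minimax theorem, it is therefore enough to prove, for all $\xi_\ell\in\Delta_\ell$, that
\begin{equation}\label{eq:goal}
\sum_\ell\lambda_\ell R_\ell\le\sum_j\ \max_{(t,r)\in\Pc_j^*}\ \sum_\ell\lambda_\ell\big[t_\ell+\xi_{\ell,j}(r_\ell-t_\ell)\big].
\end{equation}
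In case (a), only $\xi_{\ell,j}=s_\ell/n_r$ is needed. Indeed, the right side is then the value of $\sum_\ell\lambda_\ell\rho_\ell$ when a maximizing profile is used on all routes. By continuity, we may assume that $\lambda$ and $\xi$ are rational and $\lambda_1>0$. Take $w_\ell$ and $c_\ell$ from Lemma~\ref{lem:weights}.

\textit{The profiles of a code:} Fix a code. Realize the cascade \eqref{eq:cascade} independently on each route at each time. We regard each output as including the later outputs of its cascade, which changes no mutual information with the inputs. Write $\bY_A=(\bY_j)_{j\in A}$, $\bZ_\ell=(\bZ_{\ell,j})_{j\in[n_r]}$ and $M_{>\ell}=(M_{\ell+1},\ldots,M_L)$. Let $\bZ_{L+1}$ be constant. We repeatedly use the following fact:
\begin{equation}\label{eq:fact}
I(X;O|T,T')\le I(X;O|T)\quad\text{if $O$ and $T'$ are independent given $(X,T)$.}
\end{equation}
For $0\le\ell\le L$, let $T_{\ell,j}=\big(M_{>\ell},(\bZ_{\ell+1,j'})_{j'\ne j}\big)$, and define
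\[
\alpha_{\ell,j}=\tfrac1nI(\bX_j;\bY_j|T_{\ell,j}),\quad
\beta_{\ell,j}=\tfrac1nI(\bX_j;\bZ_{\ell+1,j}|T_{\ell,j}),\quad
\gamma_{\ell,j}=\tfrac1nI(\bX_j;\bZ_{\ell,j}|T_{\ell,j}),
\]
the last for $\ell\ge1$. Note that $\alpha_{0,j}=\beta_{0,j}=\beta_{L,j}=0$. Put
\[
r_{\ell,j}=\alpha_{\ell,j}-\alpha_{\ell-1,j},\qquad t_{\ell,j}=\gamma_{\ell,j}-\beta_{\ell-1,j}.
\]
We claim that this profile is in $\Pc_j^*$. Drop the index $j$. The variable $T_\ell$ is a function of $T_{\ell-1}$, which is independent of the outputs of this route given its input. Therefore,
\[
nr_\ell=I(T_{\ell-1};\bY|T_\ell),\qquad nt_\ell=I(T_{\ell-1};\bZ_\ell|T_\ell),
\]
and \eqref{eq:p1} follows by data processing. As in the converse for the degraded broadcast channel, let $Q$ be an independent uniform time index. Set $U_0=X_Q$ and $U_\ell=(Q,T_\ell,Z_\ell^{Q-1})$ for $\ell\ge1$, where $Z_\ell^{Q-1}$ denotes the first $Q-1$ symbols of $\bZ_\ell$. For $\ell\ge2$, $U_\ell$ is a function of $U_{\ell-1}$, and $U_1\to X_Q\to Y_Q$ is a Markov chain. By the chain rule and \eqref{eq:fact},
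\begin{align*}
r_1+\cdots+r_\ell=\alpha_\ell&=I(X_Q;Y_Q|Q,T_\ell,Y^{Q-1})\le I(X_Q;Y_Q|U_\ell),\\
t_\ell&=I(T_{\ell-1};Z_{\ell,Q}|U_\ell)\le I(U_{\ell-1};Z_{\ell,Q}|U_\ell).
\end{align*}
These are \eqref{eq:p2} and \eqref{eq:p4}, so the claim holds.

\textit{Separating the routes:} Define
\[
F_\ell(A)=\tfrac1nI(\bX;\bY_A,\bZ_\ell|M_{>\ell}),\qquad G_\ell(A)=\tfrac1nI(\bX;\bY_A,\bZ_{\ell+1}|M_{>\ell}),
\]
so that $G_0=0$. If $|A|\ge s_\ell$, then using $V_\ell$ on every route outside $A$ is an attack of level $\ell$. By Fano's inequality, for some $\epsilon_n\to0$,
\[
R_\ell-\epsilon_n\le\tfrac1nI(M_\ell;\bY_A,\bZ_\ell|M_{>\ell})=F_\ell(A)-G_{\ell-1}(A).
\]
Summing against the $c_\ell$ and using (ii),
\begin{equation}\label{eq:fano}
\sum_\ell\lambda_\ell(R_\ell-\epsilon_n)\le\sum_{\ell=1}^L\big(c_\ell[F_\ell]-c_{\ell+1}[G_\ell]\big).
\end{equation}
Let $h_\ell(A)=G_\ell(A)-G_\ell(\emptyset)=\frac1nI(\bX;\bY_A|\bZ_{\ell+1},M_{>\ell})$. The routes are independent given $\bX$. Hence, \eqref{eq:fact} shows that $h_\ell$ is a polymatroid, and together with the chain rule it gives
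\[
h_\ell(\{j\})=\alpha_{\ell,j}-\beta_{\ell,j},\qquad
G_\ell(\emptyset)\ge\sum_j\beta_{\ell,j},\qquad
F_\ell(A)-G_\ell(A)\le\sum_{j\notin A}(\gamma_{\ell,j}-\beta_{\ell,j}).
\]
Put $v_{\ell,j}=\max\{\lambda_\ell,w_{\ell,j}\}$ and $\lambda_{L+1}=v_{L+1,j}=0$. Under $c_\ell$, the sets that omit $j$ have total mass $v_{\ell,j}-w_{\ell,j}$. By (iii), the $\ell$-th term on the right of \eqref{eq:fano} is at most
\begin{equation}\label{eq:term}
(\lambda_\ell-\lambda_{\ell+1})G_\ell(\emptyset)+\sum_j\big[(v_{\ell,j}-w_{\ell,j})(\gamma_{\ell,j}-\beta_{\ell,j})+(w_{\ell,j}-w_{\ell+1,j})(\alpha_{\ell,j}-\beta_{\ell,j})\big].
\end{equation}
The first term of \eqref{eq:term} is at most $\sum_j(v_{\ell,j}-v_{\ell+1,j})\beta_{\ell,j}$. For $\ell=L$, both are zero. For $\ell<L$, this holds because $\lambda_\ell\le\lambda_{\ell+1}$ and because $v_{\ell,j}-\lambda_\ell=[w_{\ell,j}-\lambda_\ell]^+$ is nonincreasing in $\ell$. So \eqref{eq:term} is at most
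\[
\sum_j\big[(v_{\ell,j}-w_{\ell,j})\gamma_{\ell,j}-(v_{\ell+1,j}-w_{\ell+1,j})\beta_{\ell,j}+(w_{\ell,j}-w_{\ell+1,j})\alpha_{\ell,j}\big].
\]
Summing over $\ell$ and regrouping, we obtain
\begin{equation}\label{eq:sep}
\sum_\ell\lambda_\ell(R_\ell-\epsilon_n)\le\sum_j\sum_\ell\big[v_{\ell,j}t_{\ell,j}+w_{\ell,j}(r_{\ell,j}-t_{\ell,j})\big].
\end{equation}

\textit{Moving rate to outer layers:} Fix a route and drop $j$. By (i), for each $\ell$ there is an $m(\ell)\ge\ell$ with $w_\ell\le\lambda_{m(\ell)}\xi_{m(\ell)}$. Let $t'_\ell=t_\ell$ if $w_\ell\le\lambda_\ell$, and $t'_\ell=0$ otherwise. Let
\[
r'_m=t'_m+\sum_{\ell:\,m(\ell)=m}(r_\ell-t'_\ell).
\]
Neither the $t_\ell$ nor the sums $r_1+\cdots+r_\ell$ have increased, and $0\le t'\le r'$. So $(t',r')\in\Pc_j^*$. Moreover,
\[
\sum_\ell\lambda_\ell\big[t'_\ell+\xi_\ell(r'_\ell-t'_\ell)\big]
\ge\sum_\ell\big[\lambda_\ell t'_\ell+w_\ell(r_\ell-t'_\ell)\big]
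=\sum_\ell\big[v_\ell t_\ell+w_\ell(r_\ell-t_\ell)\big].
\]
Thus \eqref{eq:sep} implies \eqref{eq:goal} as $n\to\infty$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:cap}]

\textit{Converse:} For a limit $D$, we use the following attacks. On a binary route, flip or erase each symbol with probability $D$. On a Gaussian route, multiply the input by the maximizer $\kappa$ in \eqref{eq:nu} and add independent $\Nc(0,D-(1-\kappa)^2P)$ noise. This has distortion at most $D$ for every input of power at most $P$. After division by $\kappa$, the output is the input plus $\Nc(0,\nu(D))$ noise. The function $\nu$ is nondecreasing, with $\nu(0)=N$. So, in all three cases, the outputs $Z_{(D)}$ become more degraded as $D$ grows, starting from $Z_{(0)}=Y$.

The proof of Theorem~\ref{thm:outer} uses only chain rules and data processing for finite mutual informations. It therefore applies to Gaussian routes too, with arbitrary auxiliary variables and $E[X^2]\le P$ in the definition of $\Pc_j^*$. It remains to show that $\Pc_j^*\subseteq\Gc_j$. For $D\le D'$ and any auxiliary variable $U$,
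\begin{equation}\label{eq:mgl}
I(X;Z_{(D)}|U)=g(p,D)\quad\Longrightarrow\quad I(X;Z_{(D')}|U)\ge g(p,D').
\end{equation}
For erasures, this holds because $I(X;Z_{(D)}|U)=H(X|U)(1-N)(1-D)$. The other two cases are the following standard results \cite[Chapter~2]{EK11}, in which $B$ is independent of $(Z,U)$. By Mrs.~Gerber's lemma, if $Z$ is binary, $H(Z|U)=H(q)$ and $B$ is Bernoulli$(\delta)$, then $H(Z\oplus B|U)\ge H(q\ast\delta)$. By the conditional entropy power inequality, if $B\sim\Nc(0,\sigma^2)$, then the differential entropies satisfy $2^{2h(Z+B|U)}\ge2^{2h(Z|U)}+2\pi e\sigma^2$.

Each function $g(\cdot,D)$ is either identically zero or strictly increasing, from $0$ to the capacity of $Z_{(D)}$. Given a Markov chain, define $p_\ell$ by $I(X;Z_\ell|U_\ell)=g(p_\ell,D_\ell)$, taking $p_\ell=\bar p$ if $g(\cdot,D_\ell)$ is zero, and put $p_0=0$. By \eqref{eq:p4} and \eqref{eq:mgl},
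\[
0\le t_\ell\le I(X;Z_\ell|U_\ell)-I(X;Z_\ell|U_{\ell-1})\le g(p_\ell,D_\ell)-g(p_{\ell-1},D_\ell).
\]
In particular, $p_{\ell-1}\le p_\ell$. Next, write $I(X;Y|U_\ell)=g(p,0)$. Then \eqref{eq:mgl} gives $p\le p_\ell$, so \eqref{eq:p2} implies $\sum_{m\le\ell}r_m\le g(p_\ell,0)$. Raising $p_L$ to $\bar p$ only relaxes these conditions. Since $\Gc_j$ is closed, $\Pc_j^*\subseteq\Gc_j$.

\textit{Achievability for binary routes:} For replacement attacks, let $U_L,\ldots,U_1,X$ be uniform bits joined by BSCs, with $\Pr(X\ne U_\ell)=p_\ell$. For erasing attacks, let $X$ be a uniform bit, let $J$ be independent of $X$ with $\Pr(J=\ell)=p_\ell-p_{\ell-1}$, and take $U_\ell=(J,X\cdot1\{J>\ell\})$ for $\ell\ge1$. In both cases, exchanging the two input symbols preserves the noise channel and the distortion measure, and it preserves the law of the chain up to relabeling. The quantity $I(U_{\ell-1};Y_V|U_\ell)$ is convex in $V$, so it does not increase when $V$ is averaged with its mirror image. The averaged kernel flips, or erases, both symbols with the same probability, which is at most $D_\ell$. By degradedness, the worst probability is $D_\ell$. Thus \eqref{eq:p1}--\eqref{eq:p3} become \eqref{eq:G}, and Theorem~\ref{thm:inner} applies.

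\textit{Achievability for Gaussian routes:} We approximate by finite input and output alphabets; the proof of Theorem~\ref{thm:inner} does not need $\Xc_a$ to be finite. By continuity, assume that the ratios $p_\ell/P$ are rational. Let $X$ be the sum of $K$ independent signs $\pm\sqrt{P/K}$, where $K$ is a large even multiple of the denominators. Divide the signs into groups, so that $X=\Gamma_1+\cdots+\Gamma_L$ and $\Gamma_\ell$ has variance $p_\ell-p_{\ell-1}$. Take $U_\ell=(\Gamma_{\ell+1},\ldots,\Gamma_L)$ for $\ell\ge1$. Rx clips its output to $[-K,K]$ and rounds it to a multiple of $1/K$, obtaining $\tilde Y$. The information in \eqref{eq:p3} is then $I(\Gamma_\ell;\tilde Y,U_\ell)$.

Take any sequence of kernels of distortion at most $D=D_\ell$, with $K\to\infty$. All second moments are bounded, so along a subsequence the joint laws converge weakly. In the limit, the $\Gamma_m$ are independent Gaussian variables, $E[(X_a-X)^2]\le D$, and $\tilde Y$ is $X_a$ plus independent $\Nc(0,N)$ noise. Before the limit, the signs are exchangeable and the kernel sees only $X$. Hence,
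\[
E[\Gamma_mX_a]=\kappa\,(p_m-p_{m-1})\quad\text{for all }m,\qquad\text{where }\kappa=E[XX_a]/P.
\]
This identity also holds in the limit: the $\Gamma_m$ have bounded fourth moments, so the products are uniformly integrable. In the limit, therefore, $X_a-\kappa X$ is orthogonal to every $\Gamma_m$ and has second moment at most $D-(1-\kappa)^2P$. In particular, $\kappa$ is feasible in \eqref{eq:nu}, and $\kappa>0$. So $\tilde Y/\kappa-\sum_{m>\ell}\Gamma_m$ equals $\Gamma_\ell$ plus an orthogonal term of second moment at most $p_{\ell-1}+\nu(D)$. Since $\Gamma_\ell$ is Gaussian, linear estimation and the Gaussian maximum entropy bound give
\[
I(\Gamma_\ell;\tilde Y,U_\ell)\ge\frac12\log\frac{p_\ell+\nu(D)}{p_{\ell-1}+\nu(D)}=g(p_\ell,D)-g(p_{\ell-1},D).
\]
Mutual information is weakly lower semicontinuous. Hence, the lower limit of the right side of \eqref{eq:p3}, as $K\to\infty$, is at least this value. The same argument, with $D=0$ and $\Gamma_1+\cdots+\Gamma_\ell$ in place of $\Gamma_\ell$, gives the lower limit $g(p_\ell,0)$ in \eqref{eq:p2}. Thus every profile in $\Gc_j$, multiplied by a factor below $1$, satisfies \eqref{eq:p1}--\eqref{eq:p3} for large $K$.

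To meet the power constraint on each codeword, carry out this construction with $P'<P$ in place of $P$, and replace the codewords of power above $P$ by the zero word. This affects a vanishing fraction of the messages, so it changes the error probabilities and the symbol frequencies by vanishing amounts. Then let $P'\to P$.

\textit{A common profile:} The binary chains above, and the chain with Gaussian $\Gamma_\ell$, show that $\Gc_j\subseteq\Pc_j^*$. Hence, $\Gc_j=\Pc_j^*$ is convex. Each $\rho_\ell$ is a concave and symmetric function of the profiles. For identical routes, replacing all the profiles by their average therefore lowers no $\rho_\ell$.
\end{IEEEproof}

\end{document}
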